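\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}

\title{Approximation Schemes and Hardness for Two-Player Zero-Sum Repeated Bayesian Games with Many Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines the cost of approximately solving two-player zero-sum repeated Bayesian games with public actions when both players may have many types. Stage payoffs lie in $[0,1]$, and the total payoff is their average over $T$ stages or their normalized $\lambda$-discounted sum. The linear programs of Li, Langbort and Shamma \cite{lls} assume independent types, and their size is exponential in $T$, or in $1/\lambda$ for a fixed guaranteed accuracy. For type sets $K,L$ and action sets $A,B$, this paper gives linear programs of depth $N$ whose strategies lose at most $2\sqrt{d/N}$, where $d=\min\{\ln(|K||L|),|A||B|\ln2\}$. The bound holds for every $T$, every $\lambda$ and every prior, correlated or not. For fixed action sets, $\epsilon$-security strategies can thus be computed in time $2^{O(1/\epsilon^2)}$ times a polynomial in the input length. For arbitrary action sets and fixed $\epsilon$, the time is quasi-polynomial. This paper also proves that approximating the value within an inverse polynomial error is PSPACE-complete, even with independent types, four actions for one player and three for the other. Under the exponential time hypothesis, the factor $2^{O(1/\epsilon^2)}$ cannot be lowered to $2^{o(\epsilon^{-1/5})}$.
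\end{abstract}

\section{Introduction}
A player who meets the same opponent many times must weigh the use of private information against its disclosure. Repeated Bayesian games model this conflict. In applications, the interaction can be long and the private information can take many values, so a method for finding security strategies should scale in both the horizon and the number of types.

The zero-sum theory goes back to \cite{am}. For information on both sides, \cite{mz} proved that the $T$-stage values converge at rate $1/\sqrt T$, with a constant that depends on the type sets. Asymptotically optimal strategies were built from the limit value function in \cite{heuer}, and optimal strategies for correlated types were described recursively in \cite{go}. When only one player is informed, the dependence on the number $|K|$ of types is well understood. The rate is $\sqrt{\ln|K|/T}$ \cite{neyman}, and for fixed action sets it can be bounded independently of $K$ \cite{gensbittel}. The limit value of such a one-sided game is the value of a zero-sum signaling problem. That problem has a quasi-polynomial approximation scheme \cite{cheng}, and it is hard to approximate when the action sets are large \cite{bhaskar,rubinstein}.

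The work closest to this paper is \cite{lls}, which used the sequence form \cite{vs} to write explicit linear programs (LPs) for independent types on both sides. Related LPs appear in \cite{ls,orpa}. An LP of depth $N$ has size proportional to $(|A||B|)^N$, where $A$ and $B$ are the action sets. In \cite{lls}, the $T$-stage game is solved exactly with depth $T$. In the discounted game, an LP of depth $N$ is solved at each stage, and the final theorem of \cite{lls} bounds the loss by
\begin{align}
 \frac{2(1-\lambda)}{\lambda}\|V_{\lambda,N-1}-V_\lambda\|_{\sup}\le\frac{2(1-\lambda)^N}{\lambda}. \label{eq:old}
\end{align}
Here $V_\lambda$ is the value, $V_{\lambda,N-1}$ is the value of the game cut off after $N-1$ stages, and payoffs lie in $[0,1]$. To bring the right side below $\epsilon$ when $\lambda$ is small, the depth must be of order $\lambda^{-1}\ln(1/(\lambda\epsilon))$.

This paper keeps the model of \cite{lls}, drops the independence of the types, and makes three contributions. Throughout, errors refer to the average or normalized discounted payoff. First, the bound (\ref{eq:old}) is replaced by $2\sqrt{d/N}$ for new LPs of depth at most $N$, which are solved once before the play (Theorem \ref{thm:main}). The parameter $d$ is at most the logarithm of the number of type pairs, and at most $|A||B|\ln2$. It does not involve the horizon, the discount factor or the prior. Second, this yields an efficient polynomial-time approximation scheme for fixed action sets and arbitrarily many types, and a quasi-polynomial scheme in general (Corollary \ref{cor:time}). Third, even for fixed action sets there is no fully polynomial scheme for the value unless $\mathrm{P}=\mathrm{PSPACE}$. With $1/\epsilon$ given in unary, the approximation problem is PSPACE-complete for $4\times3$ games with independent types (Theorem \ref{thm:hard}).

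For the upper bounds, the long game is bracketed by two short games, in which each round stands for a block of stages. A regret argument makes the payoffs of the two short games close on every play. This argument is the tracking step of response-based approachability, due to Bernstein and Shimkin \cite{bs}, with the usual exponential potential \cite{cl} in place of their Euclidean one. What is added here is the pair of short games to which it applies. Beliefs are never tracked, which is why correlation costs nothing.

For the lower bound, player 1's types store a truth assignment, in the spirit of the signaling reductions in \cite{rubinstein}. Those reductions need many actions to test the assignment. Here the tests are spread over time instead. Player 2's types act as a clock, which lets a repeated game reproduce exactly the value of a game whose payoffs change from stage to stage.

Section II sets up the short games and their LPs. Section III derives the strategies, their performance and their cost. Section IV proves the hardness results on a family of jamming games, and Section V lists what remains open.

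\section{Repeated Bayesian Games and Their Compressions}
The set of probability distributions on a finite set $A$ is written $\Delta(A)$, and $(v)_+=\max\{v,0\}$. For a matrix $G$ indexed by $A\times B$ and for $r\in\Delta(A)$, $z\in\Delta(B)$, let $G(r,b)=\sum_a r(a)G(a,b)$ and $G(a,z)=\sum_b z(b)G(a,b)$.

A game consists of the following data.
\begin{itemize}
 \item Finite type sets $K,L$ and finite action sets $A,B$ of players 1 and 2. To exclude trivial cases, $|K||L|\ge2$ and $|A||B|\ge2$.
 \item A payoff matrix $M^{kl}\in[0,1]^{A\times B}$ for each $(k,l)\in K\times L$.
 \item A prior $\pi\in\Delta(K\times L)$, not necessarily a product.
 \item A finite or infinite sequence $\theta=(\theta_t)$ of positive stage weights with sum $1$.
\end{itemize}
The $T$-stage game has $\theta_t=1/T$ for $t\le T$. Its payoff is that of \cite{lls} divided by $T$. The $\lambda$-discounted game has $\theta_t=\lambda(1-\lambda)^{t-1}$, where $\lambda\in(0,1)$.

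A pair $(k,l)$ is drawn once from $\pi$. Player 1 learns $k$ and player 2 learns $l$. At each stage $t$, they simultaneously pick $a_t\in A$ and $b_t\in B$, and they observe this pair and nothing else. Under strategies $\sigma$ and $\tau$, player 2 pays player 1
\[
 \gamma(\sigma,\tau)=\E_{\sigma,\tau}\Big[\sum_t\theta_tM^{kl}(a_t,b_t)\Big].
\]
Strategies may use private randomization and private memory. By Kuhn's theorem, they are equivalent to behavior strategies. The game has a value $V_\theta$ \cite{msz}. The worst case payoffs are $J^\sigma=\inf_\tau\gamma(\sigma,\tau)$ and $J^\tau=\sup_\sigma\gamma(\sigma,\tau)$. A strategy is an \emph{$\epsilon$-security strategy} if its worst case payoff is within $\epsilon$ of $V_\theta$. Finally, let
\begin{align}
 d=\min\{\ln(|K||L|),\ |A||B|\ln2\}. \label{eq:d}
\end{align}

\subsection{The lower game and the upper game}
A \emph{schedule} is a partition of the stages into consecutive non-empty blocks $I_1,\ldots,I_N$, together with a set $C\subseteq\{1,\ldots,N\}$ that contains every $n$ with $|I_n|>1$. Blocks with $n\in C$ are called \emph{compressed}, and the others are called \emph{exact}. Let
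\[
 w_n=\sum_{t\in I_n}\theta_t,\qquad S=\sum_{n\in C}w_n^2.
\]
Let $H_n=(A\times B)^{n-1}$ be the set of \emph{virtual histories} at round $n$, and let $H=H_1\cup\cdots\cup H_N$. For each $n\in C$ and $h\in H_n$, fix \emph{reference actions} $r_h\in\Delta(A)$ and $z_h\in\Delta(B)$. They do not depend on the realized types, and they are arbitrary until Section III-B.

The \emph{lower game} $\Gamma^-$ and the \emph{upper game} $\Gamma^+$ have $N$ rounds. Their types, actions and observations are those of the original game. After $h\in H_n$ with $n\in C$, their round payoffs are
\begin{align}
 M_h^-(k,l,a,b)&=w_nM^{kl}(r_h,b), \label{eq:lower}\\
 M_h^+(k,l,a,b)&=w_nM^{kl}(a,z_h). \label{eq:upper}
\end{align}
For $n\notin C$, both equal $w_nM^{kl}(a,b)$. The total payoff is the sum over the rounds, and the values are denoted by $V^-$ and $V^+$. In a compressed round of $\Gamma^-$, player 1's action has no immediate effect on the payoff, but it steers the later reference actions.

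\subsection{LP formulations for the two games}
Let $X$ be the set of non-negative vectors $(x^a_{k,h})$, indexed by $K\times H\times A$, such that $\sum_ax^a_{k,\emptyset}=1$ and $\sum_{a'}x^{a'}_{k,(h,a,b)}=x^a_{k,h}$ whenever $(h,a,b)\in H$. Let $Y$ be the set of non-negative $(y^b_{l,h})$ such that $\sum_by^b_{l,\emptyset}=1$ and $\sum_{b'}y^{b'}_{l,(h,a,b)}=y^b_{l,h}$. The next lemma is the sequence form of \cite{vs,lls} with new coefficients.

\begin{lemma}\label{lem:lp}
Set $u_{l,h}=v_{k,h}=0$ for $h\in H_{N+1}$. Then
\begin{align}
 &V^-=\max_{x\in X,\,u}\ \sum_lu_{l,\emptyset} \label{eq:lp1}\\
 \text{s.t. }&u_{l,h}\le\sum_a\Big(\sum_k\pi^{kl}x^a_{k,h}M^-_h(k,l,a,b)+u_{l,(h,a,b)}\Big)\nonumber
\end{align}
for all $l\in L$, $h\in H$, $b\in B$, and
\begin{align}
 &V^+=\min_{y\in Y,\,v}\ \sum_kv_{k,\emptyset} \label{eq:lp2}\\
 \text{s.t. }&v_{k,h}\ge\sum_b\Big(\sum_l\pi^{kl}y^b_{l,h}M^+_h(k,l,a,b)+v_{k,(h,a,b)}\Big)\nonumber
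\end{align}
for all $k\in K$, $h\in H$, $a\in A$. Normalizing the optimal vectors $x_{k,h}$ gives a security strategy $\hat\sigma(k,h)\in\Delta(A)$ in $\Gamma^-$. Normalizing the optimal $y_{l,h}$ gives a security strategy $\hat\tau(l,h)\in\Delta(B)$ in $\Gamma^+$. Where a vector is zero, any distribution may be used.
\end{lemma}
\begin{proof}
The elements of $X$ are the realization plans of player 1. That is, $x^a_{k,h}$ is the product of the probabilities with which type $k$ picks his own actions in $h$ and then $a$. Fix $x$. By backward induction, there is a coordinatewise largest feasible $u$, and in it $u_{l,h}$ equals the minimum over $b$ of the right side. This is the recursion for the best reply of type $l$, with payoffs weighted by $\pi$ and $x$. Hence $\sum_lu_{l,\emptyset}$ is the worst case payoff of $x$ in $\Gamma^-$, which proves (\ref{eq:lp1}). Exchanging the players proves (\ref{eq:lp2}).
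\end{proof}

We call $N$ the \emph{depth} of these LPs. Each has $O((|K|+|L|)(|A||B|)^N)$ variables and constraints.

\section{Approximated Security Strategies for All Horizons and Discount Factors}
\subsection{Strategies based on virtual histories}
Each player runs his short game privately. He builds his own virtual history, and the two histories need not agree.

\begin{algorithm}[Player 1's strategy $\sigma^\dag$]\label{alg:1}\hfill
\begin{enumerate}
 \item Obtain $\hat\sigma$ from LP (\ref{eq:lp1}). Let $n=1$ and $h=\emptyset$.
 \item Draw $\hat a_n$ from $\hat\sigma(k,h)$.
 \item If $I_n$ is exact, play $\hat a_n$, and let $\hat b_n$ be player 2's action at that stage.
 \item If $I_n$ is compressed, secretly draw $t_n\in I_n$ with probabilities $\theta_t/w_n$. At every stage of $I_n$, play a fresh draw from $r_h$. Let $\hat b_n=b_{t_n}$.
 \item If $n<N$, append $(\hat a_n,\hat b_n)$ to $h$, increase $n$ by one, and return to step 2.
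\end{enumerate}
\end{algorithm}

Player 2's strategy $\tau^\dag$ is the mirror image. It draws $\hat b_n$ from the solution $\hat\tau$ of LP (\ref{eq:lp2}). In a compressed block, it plays $z_h$ and records $\hat a_n=a_{t_n}$.

\begin{lemma}\label{lem:sim}
For every schedule and all reference actions, $J^{\sigma^\dag}\ge V^-$ and $J^{\tau^\dag}\le V^+$.
\end{lemma}
\begin{proof}
Fix a strategy $\tau$ in the original game. We construct a strategy $\tau'$ in $\Gamma^-$, in which player 2 privately simulates a play of the original game. Suppose that round $n$ of $\Gamma^-$ starts at $h$.

If $n\in C$, he extends the simulated play through $I_n$. He draws player 1's actions independently from $r_h$, and his own actions from $\tau$, using his type $l$. He then draws $t_n$ with probabilities $\theta_t/w_n$ and plays $\hat b_n=b_{t_n}$ in $\Gamma^-$. If $n\notin C$, he plays the action that $\tau$ prescribes after the simulated play, and then appends the observed pair to the simulated play. In neither case does his action use $k$ or the current $\hat a_n$, so $\tau'$ is a legitimate strategy.

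By induction over the blocks, the types, the long play, the virtual play and the stages $t_n$ have the same joint law under $(\hat\sigma,\tau')$ as under $(\sigma^\dag,\tau)$. An exact block gives the same payoff in both games. For a compressed block that starts at the virtual history $h_n$,
\begin{align*}
 \E\Big[\sum_{t\in I_n}\theta_tM^{kl}(a_t,b_t)\Big]
 &=\E\Big[\sum_{t\in I_n}\theta_tM^{kl}(r_{h_n},b_t)\Big]\\
 &=\E\big[w_nM^{kl}(r_{h_n},\hat b_n)\big].
\end{align*}
The first equality holds because $a_t$ has law $r_{h_n}$ given $(k,l,h_n,b_t)$. The second holds because $t_n$ is independent of the types, $h_n$ and the play in $I_n$. Thus $\gamma(\sigma^\dag,\tau)$ equals the payoff of $(\hat\sigma,\tau')$ in $\Gamma^-$, which is at least $V^-$. The claim for $\tau^\dag$ is symmetric.
\end{proof}

\subsection{Reference actions based on regrets}
It remains to make $V^+-V^-$ small. Let $\mathcal G$ be the smaller of the two sets $\{M^{kl}:k\in K,l\in L\}$ and $\{0,1\}^{A\times B}$. Then $\ln|\mathcal G|\le d$, and every $M^{kl}$ lies in the convex hull of $\mathcal G$. If $C$ is empty, the two short games coincide. Assume therefore that $S>0$. Let $\eta=\sqrt{2d/S}$, and fix a tolerance $\rho\ge0$.

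We define the reference actions and the \emph{regrets} $\mu_h^G$, $G\in\mathcal G$, forward along the tree, starting from $\mu_\emptyset^G=0$. In an exact round, the regrets do not change. At $h\in H_n$ with $n\in C$, form the matrix
\[
 G_h=\frac{\sum_{G\in\mathcal G}e^{\eta\mu_h^G}G}{\sum_{G\in\mathcal G}e^{\eta\mu_h^G}},
\]
and choose $r_h,z_h$ such that
\begin{align}
 G_h(a,z_h)-G_h(r_h,b)\le\rho,\quad\forall a\in A,\ b\in B. \label{eq:saddle}
\end{align}
A saddle point of the matrix game $G_h$ satisfies (\ref{eq:saddle}) with $\rho=0$. Then set
\begin{align}
 \mu^G_{(h,a,b)}=\mu_h^G+w_n\big(G(a,z_h)-G(r_h,b)\big). \label{eq:regret}
\end{align}
Using both halves of a saddle point in this way is the device of \cite{bs}.

\begin{lemma}\label{lem:regret}
With these reference actions, for every type pair and every play, the total payoff in $\Gamma^+$ exceeds that in $\Gamma^-$ by at most $\sqrt{2dS}+\rho$.
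\end{lemma}
\begin{proof}
Fix a play, and let $\Phi_h=\eta^{-1}\ln\sum_Ge^{\eta\mu_h^G}$, so that $\Phi_\emptyset\le d/\eta$. In a compressed round, draw $G$ with probability proportional to $e^{\eta\mu_h^G}$, and let $Z=G(a,z_h)-G(r_h,b)$. Then $Z\in[-1,1]$, and $\E Z\le\rho$ by (\ref{eq:saddle}). Hoeffding's lemma gives
\[
 \Phi_{(h,a,b)}-\Phi_h=\frac1\eta\ln\E e^{\eta w_nZ}\le w_n\rho+\frac{\eta w_n^2}{2}.
\]
At the end $h$ of the play, every $G\in\mathcal G$ therefore satisfies
\[
 \mu_h^G\le\Phi_h\le\frac d\eta+\frac{\eta S}2+\rho=\sqrt{2dS}+\rho.
\]
With the play and the reference actions fixed, the sum defined by (\ref{eq:regret}) is linear in $G$. The bound thus extends to the convex hull of $\mathcal G$. For $G=M^{kl}$, this sum is the difference of the two total payoffs, by (\ref{eq:lower}) and (\ref{eq:upper}).
\end{proof}

\subsection{Performance analysis}
\begin{theorem}\label{thm:main}
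Consider a game with payoffs in $[0,1]$, any prior and any stage weights, and let $d$ be given by (\ref{eq:d}). For every schedule, the reference actions of Section III-B give
\begin{align}
 V^-\le J^{\sigma^\dag}\le V_\theta\le J^{\tau^\dag}\le V^+\le V^-+\sqrt{2dS}+\rho. \label{eq:chain}
\end{align}
For every $N\ge1$, there is a schedule with at most $N$ blocks for which, with $\rho=0$,
\begin{align}
 J^{\tau^\dag}-J^{\sigma^\dag}\le2\sqrt{d/N}. \label{eq:main}
\end{align}
In the discounted game, there is also a schedule with $N$ blocks for which $J^{\tau^\dag}-J^{\sigma^\dag}\le(1-\lambda)^{N-1}$.
\end{theorem}
\begin{proof}
The games $\Gamma^-$ and $\Gamma^+$ have the same strategies, and a pair of strategies induces the same law on plays in both. Hence Lemma \ref{lem:regret} gives the last inequality of (\ref{eq:chain}). The others follow from Lemma \ref{lem:sim} and the definition of the value.

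Let $m=\lceil N/2\rceil$ and $F(t)=\sum_{s\le t}\theta_s$. For $j=1,\ldots,m-1$, let $s_j$ be the first stage with $F(s_j)\ge j/m$. Make each of these stages an exact block, and make each maximal interval of remaining stages a compressed block. There are at most $2m-1\le N$ blocks. With $s_0=0$ and $s_m=\infty$, every compressed block lies strictly between some $s_j$ and $s_{j+1}$, so its weight is at most $1/m$. Hence $S\le1/m\le2/N$, and (\ref{eq:main}) follows.

For the last claim, keep the first $N-1$ stages exact and compress the rest into one block. The two short games then differ only in the last round, whose weight is $(1-\lambda)^{N-1}$.
\end{proof}

\subsection{Time and space complexity}
From here on, an \emph{instance} lists rational $M$ and $\pi$ explicitly, together with either an integer $T$ or a rational $\lambda$, written in binary. Its length is denoted by $\ell$.

\begin{corollary}\label{cor:time}
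Given an instance and $\epsilon\in(0,1)$, one can compute the value within $\epsilon$, and the tables defining $\epsilon$-security strategies $\sigma^\dag$ and $\tau^\dag$, in time
\[
 (|A||B|)^{O(d/\epsilon^2)}\,\ell^{O(1)}.
\]
This is $2^{O(1/\epsilon^2)}\ell^{O(1)}$ for fixed action sets, and $\ell^{O(\log\ell/\epsilon^2)}$ in general.
\end{corollary}
\begin{proof}
Only the numerical precision needs attention. Take an integer $m\ge24d/\epsilon^2$ with $m=O(d/\epsilon^2)$. In both kinds of games, $F(t)$ can be evaluated to $i$ binary places in time polynomial in $i$, $\log t$ and $\ell$. In the discounted game, this is done by repeated squaring with rounding, and only $t=O(\lambda^{-1}\ln m)$ is needed. Bisection then finds stages $s_j$, $1\le j<m$, with
\[
 F(s_j-1)\le\frac{j+1/2}{m},\qquad F(s_j)\ge\frac{j-1/2}{m}.
\]
The resulting schedule has fewer than $2m$ blocks, and its compressed blocks have weight at most $2/m$.

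Compute a rational probability vector $\tilde w$ of polynomial length with $\|w-\tilde w\|_1\le\min\{\epsilon/8,1/m\}$. Use $\tilde w$ in place of $w$ in the regrets and in the LPs, so that $S\le3/m$. Take $\rho=\epsilon/4$. To meet (\ref{eq:saddle}), approximate $G_h$ within $\rho/4$ in each entry, solve that matrix game, and round each of its two strategies within $\rho/4$ in $1$-norm, using one fixed denominator of size $O((|A|+|B|)/\rho)$. Since $|\mathcal G|\le|K||L|$, this takes time polynomial in $\ell$ and $1/\epsilon$ per virtual history. All LP coefficients have polynomial length, so the LPs can be solved within the stated time.

By Lemma \ref{lem:regret}, the two optimal values differ by at most $\sqrt{6d/m}+\rho\le3\epsilon/4$. With the reference actions fixed, replacing $\tilde w$ by $w$ changes each total payoff by at most $\epsilon/8$. The proof of Lemma \ref{lem:sim} therefore gives $J^{\sigma^\dag}\ge V^--\epsilon/8$ and $J^{\tau^\dag}\le V^++\epsilon/8$. Both worst case payoffs and $V_\theta$ lie in a computed interval of length at most $\epsilon$.
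\end{proof}

For unrestricted action sets, earlier results show that quasi-polynomial time is needed. When $|L|=1$, the $T$-stage value is within $\sqrt{2\ln|K|/T}$ of the optimal payoff in zero-sum signaling \cite{am,neyman}. Under the exponential time hypothesis (ETH), approximating that payoff within some absolute constant takes time $\ell^{\tilde\Omega(\log\ell)}$ \cite[Theorem 1.2]{rubinstein}. The same bound therefore applies to the value here.

Although the LPs are exponentially large in $1/\epsilon^2$, little space is needed for the value.

\begin{lemma}\label{lem:space}
The value of an instance can be computed within $\epsilon$ in space polynomial in $\ell$ and $1/\epsilon$.
\end{lemma}
\begin{proof}
Use the schedule and the vectors $w,\tilde w$ from the previous proof. Consider the $N$-stage game with stage weights $w$, scheduled with singleton blocks and the same set $C$. It has the same lower and upper games as the original game. By (\ref{eq:chain}), $|V_\theta-V_w|\le\sqrt{4d/m}\le\epsilon/2$. Also $|V_w-V_{\tilde w}|\le\epsilon/8$. It suffices to find $V_{\tilde w}$ within $\epsilon/4$.

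For $\xi\in[0,1]^K$ and $\zeta\in[0,1]^L$, let $U_n(\xi,\zeta)$ be the value of stages $n,\ldots,N$ under the unnormalized prior $\pi^{kl}\xi^k\zeta^l$. Then $U_{N+1}=0$ and $V_{\tilde w}=U_1(\one,\one)$. The classical recursive formula \cite{msz,go} reads
\begin{align*}
 U_n(\xi,\zeta)=\max_{(\xi_a)}\min_{(\zeta_b)}\sum_{a,b}\Big(&\tilde w_n\sum_{k,l}\pi^{kl}\xi_a^k\zeta_b^lM^{kl}(a,b)\\
 &+U_{n+1}(\xi_a,\zeta_b)\Big),
\end{align*}
where $\xi_a,\zeta_b\ge0$, $\sum_a\xi_a=\xi$ and $\sum_b\zeta_b=\zeta$. Each summand is $1$-Lipschitz in $\xi_a$ and in $\zeta_b$ for the maximum norm, because total payoffs lie in $[0,1]$.

Restrict all coordinates to multiples of $2^{-i}$. By rounding partial sums down, any decomposition of a grid vector can be moved to the grid with an error of at most $2^{-i}$ per coordinate. The largest error $\varepsilon_n$ of the restricted recursion at level $n$ thus satisfies $\varepsilon_n\le|A||B|(\varepsilon_{n+1}+2^{1-i})$. Hence $\varepsilon_1\le2N(|A||B|)^N2^{-i}$, and a polynomially large $i$ suffices. A depth-first evaluation stores $N$ levels, each holding polynomially many numbers with a common denominator of polynomial length.
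\end{proof}

\section{Case Study: A Hard Family of Jamming Games}
This section shows that fixing the action sets does not remove the exponential dependence on the accuracy. The games are described in the language of jamming, which is the application in \cite{lls}. Their payoffs are designed for the reduction and do not come from a channel model.

The reduction passes through a problem with time-varying payoffs. A \emph{testing problem} consists of a prior $p\in\Delta(K)$ and functions $D_t:K\times\{0,1\}^2\to[-1,1]$ for $t=1,\ldots,R$, all rational. Its value is
\begin{align}
 W=\max_P\sum_{t=1}^R\E_P\Big[\min_{b\in\{0,1\}}\E_P\big[D_t(k,a_t,b)\mid a_{<t}\big]\Big]. \label{eq:W}
\end{align}
Here $P$ ranges over the laws of $(k,a_1,\ldots,a_R)\in K\times\{0,1\}^R$ under which $k$ has law $p$, and $a_{<t}=(a_1,\ldots,a_{t-1})$.

\subsection{The jammer's type as a clock}
\begin{lemma}\label{lem:clock}
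Let a testing problem be given, and choose either $T=R$ or $\lambda=1/(2R)$. In polynomial time one can construct an instance with this horizon or discount factor, independent types, $|A|=4$ and $|B|=3$, together with rationals $v_0$ and $v_1\ge1/(1152R^4)$, such that its value is $v_0+v_1W$.
\end{lemma}
\begin{proof}
A sensor (player 1) picks a mode $c\in\{0,1\}$ and a channel $a\in\{0,1\}$. Mode $1$ is exposed and mode $0$ is protected. A jammer (player 2) stays silent, written $\bot$, or jams a channel $b\in\{0,1\}$. The sensor's type has law $p$. The jammer's type lies in $\{0,\ldots,R\}$. It is $0$ with probability $1/2$, and each other value has probability $1/(2R)$.

Let $\kappa=1/(6R^2)$ and $\delta=\kappa/8$. Put $f_R=1$, and for $j=R,\ldots,1$ put $e_j=2j\kappa f_j$ and $f_{j-1}=f_j-e_j$. Since $\sum_j2j\kappa\le1/3$, we have
\begin{align}
 \tfrac12\le f_t\le1,\qquad f_t+\sum_{j>t}e_j=1,\qquad1\le t\le R. \label{eq:balance}
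\end{align}
For $j\ge1$ and $b\in\{0,1\}$, the payoffs are
\begin{align*}
 M^{k0}((c,a),\bot)&=c/R,\qquad M^{k0}((c,a),b)=2,\\
 M^{kj}((c,a),\bot)&=-ce_j,\\
 M^{kj}((c,a),b)&=-cf_j+\delta\frac{\theta_R}{\theta_j}\big(1+D_j(k,a,b)\big).
\end{align*}
They lie in $[-1,2]$ and do not depend on the stage. In the $R$-stage game, set $\theta_t=0$ for $t>R$. We claim that the value is
\begin{align}
 \frac1{2R}\Big(\sum_{t>R}\theta_t+\delta\theta_R(R+W)\Big). \label{eq:clockvalue}
\end{align}
In both cases $\theta_R\ge1/(4R)$. Replacing $M$ by $(M+1)/3$ then proves the lemma, with $v_1=\delta\theta_R/(6R)$.

\emph{Upper bound.} Fix a strategy of the sensor. When it faces permanent silence, let $P$ be the law of $(k,a_1,\ldots,a_R)$, and let $\bar c_t$ be the mean of the mode at stage $t$. The jammer replies as follows. Type $0$ is always silent. Type $j\ge1$ jams only at stage $j$, on a channel that minimizes $\E_P[D_j(k,a_j,b)\mid a_{<j}]$.

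The types are independent. So against type $j$, the sensor's type and actions through stage $j$ have the same law as against silence. After stage $j$, the payoffs are non-positive. Hence $2R$ times the expected payoff is at most
\[
 \sum_t\theta_t\bar c_t-\sum_{j=1}^R\Big(e_j\sum_{t<j}\theta_t\bar c_t+f_j\theta_j\bar c_j\Big)+\delta\theta_R(R+W).
\]
By (\ref{eq:balance}), the terms in $\bar c_t$ cancel for $t\le R$. Since $\bar c_t\le1$, the value is at most (\ref{eq:clockvalue}).

\emph{Lower bound.} Define $\omega_t=\theta_t$ for $t>R$, and
\[
 \omega_{t+1}=(1-(2t+1)\kappa)\,\omega_t,\qquad1\le t<R.
\]
Fix the scale by $\omega_1=\theta_1$ in the $R$-stage game, and by $\omega_R=\theta_R$ in the discounted game. Since $(2R+1)\kappa\le1/(2R)$ and $(1-1/(2R))^R\ge1/2$, both choices give
\begin{align}
 &0\le\omega_t\le\theta_t\quad(t\ge1),\qquad\omega_t\ge\theta_R/2\quad(t\le R), \label{eq:om1}\\
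 &\omega_{t+1}\le(1-(2R+1)\kappa)\,\omega_t\quad(t\ge R). \label{eq:om2}
\end{align}

Let $P$ attain (\ref{eq:W}). The sensor draws the channels $a_1,\ldots,a_R$ from $P(\cdot\mid k)$, and uses channel $0$ afterwards. If there was no jam before stage $t$, it takes $c_t=1$ with probability $\omega_t/\theta_t$, using an independent coin. After the first jam, it takes mode $0$ forever.

Fix a pure strategy of the jammer, and let $t^*$ be the stage of the first jam, with $t^*=\infty$ if there is none. Given the jammer's type, the events $\{t^*=t\}$ and $\{t^*>t\}$ are determined by the play before stage $t$. On either event, $\theta_tc_t$ has conditional mean $\omega_t$. All payoffs after stage $t^*$ are non-negative.

Against type $0$, the expected payoff is therefore at least
\begin{align}
 \E\Big[\frac1R\sum_{t<t^*}\omega_t+2\theta_{t^*}\Big]\ge\frac1R\sum_t\omega_t, \label{eq:type0}
\end{align}
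where $\theta_\infty=0$. The inequality uses $\sum_{s\ge t}\omega_s\le\sum_{s\ge t}\theta_s\le2R\theta_t$.

For type $j\ge1$, let $g_j(t)=e_j\sum_{s<t}\omega_s+f_j\omega_t$, and let $g_j(\infty)$ be its limit. The expected payoff against this type is at least
\begin{align}
 \E\big[-g_j(t^*)+\one\{t^*=j\}\,\delta\theta_R(1+D_j(k,a_j,b_j))\big]. \label{eq:typej}
\end{align}
We have
\[
 g_j(t+1)-g_j(t)=f_j\big(\omega_{t+1}-(1-2j\kappa)\omega_t\big).
\]
By the definition of $\omega$ and (\ref{eq:om2}), this is at least $\kappa f_j\omega_t$ for $t<j$, and at most $-\kappa f_j\omega_t$ for $t\ge j$. With (\ref{eq:balance}) and (\ref{eq:om1}), it follows that
\[
 g_j(t)\le g_j(j)-\kappa\theta_R/4=g_j(j)-2\delta\theta_R
\]
for all $t\ne j$, including $t=\infty$. Let $b'=b_j$ if $t^*=j$, and $b'=0$ otherwise. Since $1+D_j\le2$, the quantity (\ref{eq:typej}) is at least
\[
 -g_j(j)+\delta\theta_R\big(1+\E[D_j(k,a_j,b')]\big).
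\]
The bit $b'$ is a function of $a_{<j}$ and of the mode coins, which are independent of $(k,a_1,\ldots,a_R)$. So $\E[D_j(k,a_j,b')]$ is at least the $j$th term of (\ref{eq:W}).

Finally, (\ref{eq:balance}) gives $\sum_jg_j(j)=\sum_{t\le R}\omega_t$. Averaging over the jammer's types, and using (\ref{eq:type0}) for type $0$, shows that the sensor guarantees (\ref{eq:clockvalue}).
\end{proof}

\subsection{The sensor's type as a memory}
A \emph{stochastic formula} \cite{papadimitriou} is a CNF formula $\varphi$ with ordered variables, each marked as chosen or random. The variables are set in order. A random variable is set by a fair coin, and a chosen variable may depend on the earlier values. Let $\val(\varphi)$ be the largest achievable probability of satisfying $\varphi$.

It is PSPACE-hard to distinguish $\val(\varphi)=1$ from $\val(\varphi)\le1/2$. Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ \cite{shamir}, and the Cook--Levin construction expresses the verifier's decision by clauses, with additional chosen variables at the end. See \cite{cfls} for stronger results.

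\begin{lemma}\label{lem:sat}
From a stochastic formula $\varphi$ one can construct in polynomial time a testing problem, with $R$ linear in the number of variables and clauses, such that $W=0$ if $\val(\varphi)=1$, and $W\le-1/(4R)$ if $\val(\varphi)\le1/2$.
\end{lemma}
\begin{proof}
Write $(i,s)$ for the literal $\alpha_i=s$, and view clauses as sets of literals. Number the variables $2,\ldots,n$, and put a new chosen variable $\alpha_1$ in front. Replace each clause $Q$ by the two clauses $Q\cup\{(1,1)\}$ and $\bar Q\cup\{(1,0)\}$, where $\bar Q$ has all literals negated. Setting $\alpha_1=0$ leaves $\varphi$, and setting $\alpha_1=1$ leaves $\varphi$ with all variables negated. So $\val$ is unchanged. We work with the new formula.

Let $K_i=\{(i,0),(i,1)\}$, let $K=K_1\cup\cdots\cup K_n$, and let $p$ be uniform. The \emph{assignment round} of variable $i$ has $D(k,a,b)=-\one\{k=(i,1-a)\}$. The bit $a$ played in this round is called $\alpha_i$. A \emph{test} of a function $\psi$ on $K$ is a round with $D(k,a,b)=b\,\psi(k)$.

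The assignment rounds come in the order $1,\ldots,n$. If variable $i$ is random, its assignment round is immediately preceded by the two tests of
\begin{align}
 \one\{k=(i,s)\}-\frac1{2n},\qquad s=0,1, \label{eq:pre}
\end{align}
and immediately followed by the test of
\begin{align}
 \frac1n-\one\{k\in K_i\}. \label{eq:post}
\end{align}
At the end, for each clause $Q$, there is a test of
\begin{align}
 \one\{k\in Q\}-\frac1n. \label{eq:clause}
\end{align}
Every term of (\ref{eq:W}) is non-positive. Call its absolute value the \emph{loss} of that round.

\emph{Completeness.} Suppose $\val=1$. Generate an assignment by a winning rule with $\alpha_1=0$, and complement all of it with probability $1/2$. The result $\alpha$ always satisfies the formula, and each $\alpha_i$ is uniform. Each random variable is fair given the earlier variables, because $\alpha_1$ reveals whether the complement was taken.

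Draw $i$ uniformly and independently of $\alpha$, let $k=(i,\alpha_i)$, and let $a_t=0$ in the tests. Then $k$ has law $p$, and the assignment rounds have no loss. Given the preceding bits, (\ref{eq:pre}) and (\ref{eq:post}) have mean zero, and (\ref{eq:clause}) has non-negative mean. Hence $W=0$.

\emph{Soundness.} Suppose $\val\le1/2$. Take any admissible $P$, and let $\Lambda$ be its total loss. If $Z$ is a function of the bits that precede a test of $\psi$, then by Jensen's inequality the loss of that test is at least
\begin{align}
 \sum_z\big(-\E[\psi(k)\one\{Z=z\}]\big)_+. \label{eq:jensen}
\end{align}
Let $\mathcal E$ be the event that $k=(i,1-\alpha_i)$ for some $i$. Its probability is the total loss of the assignment rounds. If an assignment $\alpha$ violates a clause $Q$, then on that assignment $k\in Q$ implies $\mathcal E$. Thus
\[
 \frac{P(\alpha)}n\le\Big(\frac{P(\alpha)}n-P(\alpha,k\in Q)\Big)_++P(\alpha,\mathcal E).
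\]
Sum over the violating assignments, with one violated clause for each, and use (\ref{eq:jensen}) with $Z=\alpha$. This gives
\begin{align}
 P(\alpha\text{ violates the formula})\le n\Lambda. \label{eq:unsat}
\end{align}

Next, let variable $i$ be random, and let $h$ range over the values of $(\alpha_1,\ldots,\alpha_{i-1})$. The number
\[
 \beta_i=\sum_{h,s}\big(P(h)/2-P(h,\alpha_i=s)\big)_+
\]
is the mean total variation distance between a fair coin and the law of $\alpha_i$ given $h$. For all $h$ and $s$,
\begin{align*}
 &\frac{P(h)/2-P(h,\alpha_i=s)}n\\
 &\le\Big[\frac{P(h)}{2n}-P(h,k=(i,s))\Big]+P(h,k=(i,s),\alpha_i\ne s)\\
 &\quad+\Big[P(h,\alpha_i=s,k\in K_i)-\frac{P(h,\alpha_i=s)}n\Big].
\end{align*}
Take positive parts and sum over $h$ and $s$. By (\ref{eq:jensen}), the three resulting sums are bounded by the losses of the two tests (\ref{eq:pre}), of the assignment round, and of the test (\ref{eq:post}), respectively. Different variables use different rounds, so $\sum_i\beta_i\le n\Lambda$.

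Let $\nu_i\in[0,1]$ be the value $\val$ of the formula after $\alpha_1,\ldots,\alpha_i$ are substituted. Then $\E\nu_i\le\E\nu_{i-1}$ for a chosen variable, and $\E\nu_i\le\E\nu_{i-1}+\beta_i$ for a random one. So $\alpha$ satisfies the formula with probability $\E\nu_n\le1/2+n\Lambda$. Adding (\ref{eq:unsat}) gives $1\le1/2+2n\Lambda$. Hence $\Lambda\ge1/(4n)\ge1/(4R)$.
\end{proof}

\subsection{Hardness of approximating the value}
\begin{theorem}\label{thm:hard}
Given an instance, a rational threshold $v$, and an integer $1/\epsilon$ in unary, distinguishing $V_\theta\ge v$ from $V_\theta\le v-\epsilon$ is PSPACE-complete. Under ETH, no deterministic algorithm approximates the value within $\epsilon$ in time $2^{o(\epsilon^{-1/5})}\ell^{O(1)}$. Both hardness statements hold with independent types, $|A|=4$ and $|B|=3$, and for $T$-stage games and discounted games separately.
\end{theorem}
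\begin{proof}
Membership in PSPACE follows from Lemma \ref{lem:space} with accuracy $\epsilon/3$. Lemmas \ref{lem:sat} and \ref{lem:clock} turn a stochastic formula into an instance of the stated kind. Its value is $v_0$ if $\val=1$, and at most $v_0-1/(4608R^5)$ if $\val\le1/2$. This proves PSPACE-hardness.

For the second statement, apply the reduction to a 3-CNF formula with $m$ clauses, with all variables chosen. Then $R=\Theta(m)$, the length $\ell$ is polynomial in $m$, and an approximation within $\epsilon=1/(10^4R^5)$ decides satisfiability. The stated running time would be $2^{o(m)}$, which contradicts ETH by the sparsification lemma \cite{ipz}.
\end{proof}

\section{Conclusion and future work}
For repeated Bayesian games with public actions and payoffs in $[0,1]$, LPs of depth $O(d/\epsilon^2)$ give $\epsilon$-security strategies for every horizon, discount factor and prior. With fixed action sets, this depth does not depend on the number of types. Under ETH, a running time that is polynomial in the instance must contain a factor exponential in a power of $1/\epsilon$, even for $4\times3$ games.

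These are worst case results, and the LPs are very large at practical accuracies. The best exponent of $1/\epsilon$ is only located between $1/5$ and $2$. The reduction also uses a horizon or discount factor that depends on the formula. It does not settle the complexity of the limit value of \cite{mz} for fixed action sets, or that of $2\times2$ games.

\end{document}
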